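# Learning Multiclass Linear Classifiers without Gold Samples: Polynomial Time under Unknown Flip Noise at Every Fixed Rate below 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for learning under label noise rely on a small set of clean, or gold, samples. Ghosh and Lan showed that noisy samples can take their place in meta-learned sample weighting when the noise is uniform, and they left flip noise open. We study this question for clean labels given by a $K$-class linear classifier. Each class is flipped to at most $s$ unknown classes, with unknown probabilities that sum to at most $\eta$. For every fixed $s$ and every fixed $\eta<1/2$, we recover all but an $\varepsilon$ fraction of the clean labels, with sample size and running time polynomial in $K$, the dimension, the bit length and $1/\varepsilon$. The algorithm needs no gold samples, no margin and no assumption on the feature distribution. It can therefore produce a gold set from noisy data and learn a linear classifier with error $\varepsilon$. The threshold $1/2$ cannot be raised for this family of noise models. The degree of the polynomial depends on $s$ and $\eta$, and it is large.

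## 1. Introduction

Sample weighting and loss correction are standard defenses against label noise, and both often depend on gold samples. Meta-Weight-Net (MW-Net) uses them to train a weighting function [24]. Gold loss correction uses them to estimate the noise matrix [16]. Ghosh and Lan [12] asked whether such samples are really needed. They proved that, under uniform noise, a symmetric meta loss has the same expected gradient direction on noisy and on clean samples. This identity fails for their other two noise models, flip and flip2, in which a class is confused with one or two particular classes.

When the clean labels are a function of the features, the obstacle under flip noise is computational. Existing guarantees fall into two groups.

The first group minimizes a robust loss. In this setting a global minimizer of a symmetric loss is a correct classifier, provided the clean loss can reach zero [11]. However, the objective is not convex, and this result gives no way to find its minimizer.

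The second group inverts the noise matrix [20, 21]. For linear classifiers this is efficient, but the matrix must be known accurately. With two classes one can try every matrix on a grid [19, 22]. With $K$ classes there are already $(K-1)^K$ ways to choose the flip targets. Gold samples avoid this search by revealing the matrix, so they might be necessary for efficient learning.

**Contributions.** We show that they are not necessary for linear classifiers at any fixed flip rate below $1/2$.

First, we give a denoising algorithm for data whose classes are pairwise linearly separable (Theorem 2). It applies to an unknown class-conditional noise matrix under two conditions. The true label must be the most likely one, by an inverse polynomial gap. Apart from a uniform component, the matrix must have bounded condition number in an $\ell_\gamma$ quasi-norm, for a fixed $\gamma<1$.

Second, we verify these conditions for the following noise models (Corollary 4):

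- flip noise, flip2 noise and any fixed number of flip targets, at every fixed rate below $1/2$, with arbitrary unknown targets and unequal probabilities;
- flip2 noise along an unknown cyclic ordering of the classes, at every fixed rate below $2/3$.

Both thresholds are optimal for these families, and uniform noise may be added to either. In each case, polynomially many noisy samples can be turned into a gold set in polynomial time (Corollary 3). We know of no earlier distribution-free algorithm that reaches these thresholds in time polynomial in $K$ without knowing the matrix. The algorithm is new, and we make no claim about the training dynamics of MW-Net.

## 2. Problem Setup and Label Noise

The training set has feature vectors $x_1,\dots,x_N\in\mathbb Q^d\setminus\{0\}$ and hidden clean labels $y_i\in[K]$, where $K\ge2$. We observe noisy labels $\tilde y_i$, drawn independently with
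$$\Pr[\tilde y_i=b]=T_{y_i b}.$$
The row-stochastic matrix $T$ is unknown. Vectors indexed by classes are row vectors. We write $e_a$ for the $a$th unit vector, $T_a$ for the $a$th row of $T$, and $\mathbf 1_a$ for the function $i\mapsto\mathbf 1[y_i=a]$. The average over an index set $C$ is denoted by $\mathbb E_C$.

The labels are *pairwise separable* if, for all $a\neq b$, there is a vector $w_{ab}$ such that $\langle w_{ab},x_i\rangle>0$ when $y_i=a$ and $\langle w_{ab},x_i\rangle<0$ when $y_i=b$.

A *linear classifier* predicts $\arg\max_a\langle w_a,x\rangle$, with ties broken by index. Here we let $x$ have a constant coordinate. The labels of such a classifier are pairwise separable on every finite sample, because a small change of the bias terms removes the ties.

*Uniform noise* of rate $1-\lambda$ has the matrix $\lambda I+(1-\lambda)U$, where every entry of $U$ is $1/K$. A stochastic matrix is *flip-$s$ noise of rate at most $\eta$* if each row has at most $s$ nonzero off-diagonal entries and these sum to at most $\eta$. Any number of classes may flip into the same class. The flip and flip2 models of [12] are special cases with $s=1$ and $s=2$.

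To treat these models together, we define for $\gamma\in[1/2,1)$
$$[A]_\gamma=\max_a\sum_b|A_{ab}|^\gamma .$$
Since $(u+v)^\gamma\le u^\gamma+v^\gamma$ for $u,v\ge0$, this quantity is subadditive and submultiplicative.

**Definition.** Let $\gamma\in[1/2,1)$, $\kappa\ge1$ and $\sigma\in(0,1]$. The matrix $T$ is *$(\gamma,\kappa,\sigma)$-admissible* if $T=\lambda S+(1-\lambda)U$ for some $\lambda\in(0,1]$ and some invertible stochastic matrix $S$, and
$$[S]_\gamma\,[S^{-1}]_\gamma\le\kappa,\qquad T_{aa}-T_{ab}\ge\sigma\quad\text{for all }a\ne b .$$

Throughout the paper we set
$$r=\big\lceil(12\kappa)^{1/(1-\gamma)}\big\rceil,\qquad \Lambda=2K\kappa^2/\sigma .$$
The gap condition implies $\lambda\ge\sigma$. Since $[S]_\gamma\ge1$, the entries of $S^{-1}$ are at most $\kappa^{1/\gamma}\le\kappa^2$ in absolute value. Also $T^{-1}=\lambda^{-1}(I-(1-\lambda)U)S^{-1}$. Hence, for every $b$,
$$\lambda^{-1}\sum_c|S^{-1}_{cb}|\le\Lambda,\qquad \sum_c|T^{-1}_{cb}|\le\Lambda. \tag{1}$$
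In particular, $\|vT^{-1}\|_\infty\le\Lambda\|v\|_\infty$ for every row vector $v$.

## 3. Methodology

We first explain the role of sample weights. We then prove the fact about noise matrices on which the method rests, and give the algorithm.

**Sample weights that are never computed.** The algorithm maintains probability vectors $f_i$ that predict the *noisy* labels. In the analysis we use the corrected scores
$$p_i=f_iT^{-1}.$$
If the residual $e_{\tilde y}-f$ is nearly uncorrelated with a test function, then so is the clean residual $e_y-p$. The algorithm can enforce this without knowing $T$.

Suppose the scores $p_a$ and $p_b$ of two classes are positive throughout some region. Give the samples of class $a$ the weight $p_b$, and give those of class $b$ the weight $p_a$. We have
$$p_b\mathbf 1_a-p_a\mathbf 1_b=p_b(\mathbf 1_a-p_a)-p_a(\mathbf 1_b-p_b). \tag{2}$$
The weights are linear in $f$. So if the products of features with coordinates of $f$ are among the tests, the two weighted classes have nearly the same feature sums. This is impossible for linearly separable classes, once the features are suitably normalized.

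The difficulty is that corrected scores can be negative, and the algorithm cannot see where. Even rare negative weights can defeat the argument. Calibrating $f$ on all its level sets would control them, but there are exponentially many level sets in $K$.

**Fixing a few coordinates.** The next theorem shows that level sets of a constant number of coordinates are enough. The *width* of a function on a finite set is its maximum minus its minimum.

**Theorem 1.** *Let $T$ be $(\gamma,\kappa,\sigma)$-admissible. Let $P\subset\mathbb R^K$ be a nonempty finite set of vectors whose coordinates sum to one, and let $D_b$ be the width of coordinate $b$ on $P$. For every class $a$ there are a class $b\ne a$ and a set $B\subseteq[K]$ with $|B|\le r$ such that:*

1. *$D_b\ge\max_{c\ne a}D_c/(4K^2)$;*
2. *if $\omega\ge 0$ and $p,p'\in P$ satisfy $|(pT)_c-(p'T)_c|\le\omega$ for all $c\in B$, then $|p_b-p'_b|\le D_b/3+\Lambda\omega$.*

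*Proof.* Let $G=\sum_{b\ne a}D_b^\gamma$. The coordinates sum to one, so $D_a\le\sum_{b\neq a}D_b$. Therefore $\sum_bD_b^\gamma\le2G$.

Let $E_c$ be the width of $(pS)_c$ on $P$. Then $E_c\le\sum_bD_bS_{bc}$, and so $\sum_cE_c^\gamma\le2[S]_\gamma G$. Put $t_{cb}=E_c|S^{-1}_{cb}|$ and $Z_b=\sum_ct_{cb}^\gamma$. It follows that
$$\sum_bZ_b\le[S^{-1}]_\gamma\sum_cE_c^\gamma\le2\kappa G .$$

For each $b$, let $B_b$ contain the $\min(r,K)$ indices $c$ with the largest $t_{cb}$, and let $R_b=\sum_{c\notin B_b}t_{cb}$. Every $c\notin B_b$ has $t_{cb}^\gamma\le Z_b/r$. Thus $R_b\le(Z_b/r)^{(1-\gamma)/\gamma}Z_b$, which gives
$$R_b^\gamma\le r^{-(1-\gamma)}Z_b\le\frac{Z_b}{12\kappa}.$$
Summing over $b\neq a$ yields $\sum_{b\ne a}(D_b^\gamma-3R_b^\gamma)\ge G/2$. Some $b\ne a$ therefore satisfies
$$D_b^\gamma-3R_b^\gamma\ge\frac{G}{2K}.$$
Since $1\le1/\gamma\le2$, this proves part 1 and shows that $R_b\le D_b/3$.

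Take $B=B_b$ and $\Delta=p-p'$. The coordinates of $\Delta$ sum to zero, so $\Delta T=\lambda\Delta S$. Write
$$\Delta_b=\sum_c(\Delta S)_c\,S^{-1}_{cb}.$$
The terms with $c\in B$ contribute at most $\Lambda\omega$ in absolute value, by (1). The others contribute at most $R_b$. This proves part 2. $\square$

To see how the theorem is used, divide a region into cells according to the coordinates of $f$ in $B$. On each cell, $p_b$ varies by about $D_b/3$ at most. If the cell containing the minimum of $p_b$ is calibrated, that minimum is at least about $-D_b/3$. On the cell containing the maximum, $p_b$ is then at least about $D_b/3$ at *every* point. A second application, inside that cell, gives a second positive score. The set $B$ is unknown, but all candidates can be tried.

**Removing the margin assumption.** We use Forster's transform [9] in its algorithmic form.

**Fact** (Diakonikolas, Kane and Tzamos [6]). *Given a nonempty finite multiset of nonzero vectors in $\mathbb Q^d$, one can compute in polynomial time a nonzero subspace $V$ and an invertible linear map $L:V\to V$ with the following properties. At least a $\dim V/d$ fraction of the vectors lie in $V$. Over these vectors, the second moment matrix of $Lx/\|Lx\|$ is at least $I_V/(2\dim V)$.*

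For an index set $C$, apply this to $(x_i)_{i\in C}$ and put $C'=\{i\in C:x_i\in V\}$. For $i\in C'$, let $\phi_i$ be $Lx_i$ scaled by a power of two so that $1/2<\|\phi_i\|\le1$. Then
$$|C'|\ge|C|/d,\qquad \mathbb E_{C'}\langle w,\phi\rangle^2\ge\frac1{8d}\quad\text{for all unit }w\in V. \tag{3}$$
We write $\phi^j$ for the $j$th coordinate of $\phi$.

The *tests* of $C$ are the indicator of $C$ and the functions
$$1,\qquad \phi^j,\qquad \phi^j\phi^l,\qquad \phi^jf_c\qquad(j,l\in[d],\ c\in[K])$$
on $C'$, extended by zero. All tests take values in $[-1,1]$.

**The algorithm.** Given a target error $\varepsilon\in(0,1)$, set
$$\xi=\frac{\varepsilon^2\sigma^2}{512\Lambda d^2K^2},\quad \alpha=\frac{\xi}{4d},\quad \beta=\frac{\alpha}{72K^3},\quad \omega=\frac{\beta}{2\Lambda},\quad \nu=\frac{\beta^2}{100\Lambda^2d^2},$$
$$H=\lceil3K/\omega\rceil^{2r},\qquad \zeta=\frac{\varepsilon}{2H},\qquad \tau=\frac{\nu\zeta}{d}.$$
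We take $\varepsilon$, $\sigma$ and $\kappa$ to be rational.

A *pattern* consists of a set $B\subseteq[K]$ with $|B|\le2r$ and integers $j_c\in[0,1/\omega]$ for $c\in B$. Its *order* is $|B|$. An index $i$ *matches* the pattern if $\lfloor f_{ic}/\omega\rfloor=j_c$ for all $c\in B$. There are at most $H$ patterns.

We call an index set $C$ *flat* if
$$\big\|\mathbb E_{C'}\big[g\,(e_{\tilde y}-\mathbb E_{C'}e_{\tilde y})\big]\big\|_\infty\le\xi\qquad\text{for all }g\in\{\phi^j,\ \phi^j\phi^l\}.$$

Start with $\mathcal I=[N]$ and every $f_i$ uniform. While $|\mathcal I|>\varepsilon N/2$, repeat the following iteration. All searches use a fixed order.

1. **Trim.** Set $J=\mathcal I$. While some pattern is matched by at least one but fewer than $\zeta N$ indices of $J$, delete those indices from $J$. A *cell* is a nonempty set consisting of all indices of the final $J$ that match a given pattern.
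2. **Label.** If some cell $C$ is flat, assign to all of $C'$ the most frequent noisy label in $C'$. Remove $C'$ from $\mathcal I$, reset every $f_i$ to uniform, and end the iteration.
3. **Update.** Otherwise, find a test $g$ of some cell, a class $c$ and a sign $\chi\in\{\pm1\}$ such that
$$\frac{\chi}{N}\sum_ig_i\big(\mathbf 1[\tilde y_i=c]-f_{ic}\big)>\tau .$$
Replace each $f_i$ by the Euclidean projection of $f_i+\chi\tau g_ie_c$ onto the probability simplex. If no such choice exists, report failure.

Indices left in $\mathcal I$ at the end keep their noisy labels.

The guarantee uses three assumptions.

1. The clean labels are pairwise separable.
2. Given the features and clean labels, the noisy labels are drawn independently from the rows $T_{y_i}$.
3. The matrix $T$ is $(\gamma,\kappa,\sigma)$-admissible. The algorithm knows $\gamma,\kappa,\sigma$ and nothing else about $T$.

**Theorem 2.** *For $\varepsilon,\delta\in(0,1)$ there is*
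$$N_0=\Big(\frac{\kappa dK}{\sigma\varepsilon}\Big)^{O(r)}\log\frac2\delta$$
*such that the following holds for every training set of size $N\ge N_0$ that satisfies Assumptions 1–3. With probability at least $1-\delta$ over the noise, the algorithm outputs labels that differ from the clean labels on at most $\varepsilon N$ samples. Its running time is polynomial in $N$ and the input length.*

The proof is in the supplementary material. The theorem lets us produce gold samples.

**Corollary 3.** *Fix $\gamma$ and $\kappa$. Let the features be drawn independently from any distribution on vectors of bit length at most $\ell$. Let the clean labels come from a linear classifier, and let Assumptions 2 and 3 hold. Using only noisy samples, one can compute:*

1. *$M$ labeled samples whose joint law is within total variation distance $\delta$ of $M$ independent gold samples, in time $\mathrm{poly}(d,K,\ell,1/\sigma,M,1/\delta)$;*
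2. *a linear classifier that has clean error at most $\varepsilon$ with probability at least $1-\delta$, in time $\mathrm{poly}(d,K,\ell,1/\sigma,1/\varepsilon,1/\delta)$.*

*Proof.* Apply Theorem 2 with error $\delta/(2M)$, failure probability $\delta/2$ and $N\ge M$. Choose $M$ distinct indices uniformly at random. With their clean labels, the chosen samples are independent gold samples. The probability that any of them received a wrong label is at most $\delta/2+M\cdot\delta/(2M)=\delta$. This proves part 1.

For part 2, use linear programming to find a linear classifier consistent with these samples. Every such classifier has error at most $\varepsilon$, with high probability, once $M$ is a suitable polynomial in $d$, $K$, $1/\varepsilon$ and $\log(1/\delta)$ [23, Chapter 29]. $\square$

*Remark.* Under the assumptions of Corollary 3, any method that needs $M$ gold samples can be run on the output of part 1. The law of its result changes by at most $\delta$. Theorem 2 also addresses the detection of corrupted samples, which is raised in [12]. If we flag each sample whose label the algorithm changes, at most $\varepsilon N$ samples are misjudged.

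## 4. Flip and Flip2 Noise

We now verify admissibility with values of $\gamma$ and $\kappa$ that do not depend on $K$.

**Corollary 4.** *Let $T=\lambda S+(1-\lambda)U$ with $\lambda\ge\lambda_0>0$. Suppose that one of the following holds.*

*(a) $S$ is flip-$s$ noise of rate at most $\eta<1/2$.*

*(b) $S=(1-\eta')I+\frac{\eta'}2(\Pi+\Pi^2)$, where $0<\eta'\le\eta<2/3$ and $\Pi$ is a permutation matrix whose cycles have length at least three.*

*For fixed $s$ and $\eta$, the conclusions of Theorem 2 and Corollary 3 hold under their remaining assumptions. The sample size and running time are polynomial in $K$, $1/\lambda_0$ and the other parameters listed there. The algorithm needs only the bounds $s,\eta,\lambda_0$ about the noise.*

*Proof.* (a) Let $h=1-2\eta$. Write $S=D(I+Q)$, where $D$ is the diagonal of $S$. Each row of $Q$ has at most $s$ nonzero entries, and their sum is at most
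$$\frac{\eta}{1-\eta}\le1-h\le e^{-h}.$$
Choose $\gamma$ so that $1/(1-\gamma)=\max\{2,\,4\ln s/h\}$. Hölder's inequality gives
$$[Q]_\gamma\le s^{1-\gamma}e^{-\gamma h}\le e^{h/4}e^{-h/2}\le1-h/5 .$$
The Neumann series then gives $[(I+Q)^{-1}]_\gamma\le5/h$. Moreover, $[D^{-1}]_\gamma\le2$ and $[S]_\gamma\le2$. So $T$ is admissible with $\kappa=20/h$ and $\sigma=\lambda_0h$.

(b) Let $\rho=2(1-\eta)/\eta>1$. The roots $z_1,z_2$ of $z^2+z+2(1-\eta')/\eta'$ are complex conjugates of modulus at least $\sqrt\rho$, and
$$S=(1-\eta')(I-\Pi/z_1)(I-\Pi/z_2).$$
Take $\gamma=1/2$, so that $[\Pi/z_j]_\gamma\le\rho^{-1/4}$. Two Neumann series give $[S^{-1}]_\gamma\le\sqrt3\,(1-\rho^{-1/4})^{-2}$. Also $[S]_\gamma\le\sqrt3$. So $T$ is admissible with $\kappa=3(1-\rho^{-1/4})^{-2}$ and $\sigma=\lambda_0(1-3\eta/2)$. $\square$

For flip noise, this proof gives $r=O((1-2\eta)^{-2})$. Uniform noise is the case $S=I$.

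**Sharpness of the thresholds.** For $K=2$ and flip rate $1/2$, the noisy label is independent of the clean label. The same is true in case (b) for $K=3$ and rate $2/3$. At these rates no algorithm can succeed from noisy samples alone.

With two flip targets of unequal probability, there is also a computational barrier just above $1/2$. It remains when the true label is the most likely one. Diakonikolas, Ma, Ren and Tzamos [7, Theorem 1.1] give a $3\times3$ noise matrix $T^\circ$ under which statistical query algorithms need superpolynomial complexity to learn linear classifiers to optimal error. This holds even if $T^\circ$ is known. Its rows are distinct, and its third row is a mixture of the first two.

Consider the matrix whose rows are $(1-t,0,t)$, $(0,1-t,t)$ and the same mixture of these two. For $t$ slightly below $1/2$, this is flip-2 noise of rate at most $1-t$, and each diagonal entry is strictly the largest in its row. It equals $T^\circ G$ for a fixed matrix $G$. Its statistical queries are therefore constant multiples of queries under $T^\circ$, and the lower bound of [7] applies to it.

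## 5. Related Works

Halfspaces are learnable in polynomial time under binary random classification noise [2]. Kearns's statistical query simulation handles an unknown noise rate by a grid search [19], and binary class-conditional noise reduces to that setting [22]. For multiclass linear classifiers, Louche and Ralaivola [20] assume a margin and a known invertible matrix. The lower bound in [7] shows that a gap between diagonal and off-diagonal entries is not enough for statistical query algorithms. Recent polynomial-time algorithms tolerate adversarial corruption but restrict the features to Gaussian [4], log-concave [5] or clustered [1] distributions. We allow arbitrary features and restrict the noise.

An unknown noise matrix can be estimated from gold samples [16], or from anchor points and an accurate model of the noisy posterior [21]. Katz-Samuels, Blanchard and Scott [18] give identifiability conditions and estimators for mutual contamination models. These works do not give a polynomial-time learner without gold samples in our setting.

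Several of our tools are borrowed. The update step is multicalibration boosting [15], with tests of the low-degree kind introduced in [14]. The cost of stronger multiclass calibration is studied in [13]. The weights in (2) follow the construction of hard-core distributions from indistinguishable predictors [25, 3]. Kalai and Servedio [17] use a related balancing of classes for binary boosting under noise. Learning one region at a time after a Forster transform follows [6]. The tail bound in Theorem 1 is Stechkin's inequality from sparse approximation [10]. Lemma 5 below is a description-length argument as in [8].

The new ingredient is Theorem 1, together with its use in Lemma 8. They turn calibration on cells defined by a few coordinates into pointwise positivity of weights that the algorithm cannot compute.

## 6. Discussions and Future Works

For linear classifiers, gold samples are not needed for polynomial-time learning under unknown flip or flip2 noise at any fixed rate below $1/2$. The algorithm never estimates the noise matrix. The matrix appears only in the proof that the algorithm makes progress.

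The result has several limits. The exponent is far too large for practical use, and we report no experiments. We do not know whether the running time can be made polynomial in $1/(1-2\eta)$. The clean labels must be separable, and the noise must not depend on the features. For flip2 noise at rates in $[1/2,2/3)$ we cover cyclic targets but not arbitrary ones. Finally, a dense noise matrix of rate below $1/2$ need not be admissible with constant $\gamma$ and $\kappa$. Reaching the threshold $1/2$ for all such matrices remains open.

---

# Supplementary Material

## 7. Correctness of the Denoising Algorithm

We prove Theorem 2. The features and clean labels are fixed, so the noise is the only source of randomness. The parameters satisfy
$$\nu\le\xi/4,\qquad \nu<\sigma/4,\qquad 2\Lambda\nu\le\beta .$$

During trimming, each pattern causes at most one deletion, of fewer than $\zeta N$ indices. At most $H\zeta N=\varepsilon N/2<|\mathcal I|$ indices are deleted in total. Hence $J$ is nonempty, and it is the cell of the pattern of order zero. Every cell satisfies
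$$|C|\ge\zeta N,\qquad |C'|\ge\zeta N/d. \tag{4}$$

The first lemma bounds the number of iterations and controls the reuse of the noisy labels.

**Lemma 5.** *The algorithm completes at most $R=\lceil2d/(\zeta\tau^2)\rceil$ iterations. Let $W=7Hd^2K^2$, and suppose that*
$$N\ge N_0:=\tau^{-2}\big((R+2)\ln W+\ln(2/\delta)\big).$$
*Then, with probability at least $1-\delta$, every test $g$ of every cell formed during the run satisfies*
$$\Big\|\frac1N\sum_ig_i\,(e_{\tilde y_i}-T_{y_i})\Big\|_\infty\le\tau. \tag{5}$$

*Proof.* Consider the potential $N^{-1}\sum_{i\in\mathcal I}\|e_{\tilde y_i}-f_i\|_2^2$. It is at most one when $f$ is uniform. Before the projection, an update decreases it by at least $2\tau^2-\tau^2=\tau^2$. The projection cannot increase it, because $e_{\tilde y_i}$ lies in the simplex. So there are at most $\tau^{-2}$ consecutive updates. By (4), there are at most $d/\zeta$ labeling steps. This gives the bound $R$.

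A completed iteration makes one choice. It selects either a pattern to label, or a pattern, a test, a class and a sign. A cell has $2+d+d^2+dK\le3d^2K$ tests, so there are at most $W$ choices.

The state $(\mathcal I,f)$ is determined by the features and the sequence of choices. The noisy labels affect it only through those choices. The cells and tests are in turn determined by the features and the state. There are at most $W^{R+1}$ sequences of at most $R$ choices, and each state has at most $W$ pairs of a test and a class. Thus every pair that can arise belongs to a family of size at most $W^{R+2}$ that does not depend on the noise.

For a fixed pair $(g,c)$, the variables $g_i(\mathbf 1[\tilde y_i=c]-T_{y_ic})$ are independent and centered. Each lies in an interval of length at most one. By Hoeffding's inequality, their average exceeds $\tau$ in absolute value with probability at most $2e^{-2N\tau^2}$. A union bound completes the proof. $\square$

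From now on we assume (5). The next lemma is the only place where separability is used.

**Lemma 6.** *Let $C$ be a cell, let $a\ne b$, and let $0<\theta\le1$. Suppose that functions $u_a,u_b$ satisfy $u_a,u_b\ge\theta$ on $C'$. Then one of the numbers*
$$\big|\mathbb E_{C'}[\phi^j(u_b\mathbf 1_a-u_a\mathbf 1_b)]\big|,\qquad\big|\mathbb E_{C'}[\phi^j\phi^l(\mathbf 1_a-u_a)]\big|\qquad(j,l\in[d])$$
*is at least $\theta^2/(16d^2)$.*

*Proof.* Suppose that their maximum $t$ is less than $\theta^2/(16d^2)$. Let $w\in V$ be a unit vector and put $z=\langle w,\phi\rangle$. Since $\|w\|_1^2\le d$, inequality (3) gives
$$\mathbb E_{C'}[z^2\mathbf 1_a]\ge\mathbb E_{C'}[z^2u_a]-dt\ge\frac{\theta}{8d}-dt>0. \tag{6}$$
In particular, class $a$ occurs in $C'$. The linear functional $v\mapsto\langle w_{ab},L^{-1}v\rangle$ on $V$ is therefore nonzero.

Choose the unit vector $w\in V$ that represents a positive multiple of this functional. Then $0<z\le1$ on the samples of class $a$ in $C'$, and $z<0$ on those of class $b$. Using (6) and $\theta\le1$, we obtain
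$$dt\ \ge\ \mathbb E_{C'}[z(u_b\mathbf 1_a-u_a\mathbf 1_b)]\ \ge\ \theta\,\mathbb E_{C'}[z^2\mathbf 1_a]\ \ge\ \frac{\theta^2}{8d}-dt .$$
Hence $t\ge\theta^2/(16d^2)$, a contradiction. $\square$

We next show that flatness recognizes cells that consist almost entirely of one class.

**Lemma 7.** *Let $C$ be a cell.*

*(a) If $C$ is flat, then the most frequent noisy label in $C'$ is the clean label of at least a $1-\varepsilon/4$ fraction of $C'$.*

*(b) If one clean class makes up at least a $1-\alpha$ fraction of $C$, then $C$ is flat.*

*Proof.* Let $\pi=\mathbb E_{C'}e_y$. For $g\in\{\phi^j,\phi^j\phi^l\}$, let $v_g=\mathbb E_{C'}[g(e_y-\pi)]$. Apply (5) to the tests $1$ and $g$ on $C'$, and note that $\tau N/|C'|\le\nu$ by (4). This gives
$$\|\mathbb E_{C'}e_{\tilde y}-\pi T\|_\infty\le\nu,\qquad\big\|\mathbb E_{C'}[g(e_{\tilde y}-\mathbb E_{C'}e_{\tilde y})]-v_gT\big\|_\infty\le2\nu. \tag{7}$$

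(a) Flatness, (7) and (1) give $\|v_g\|_\infty\le\Lambda(\xi+2\nu)\le2\Lambda\xi$. Let $\pi_a\ge\pi_b$ be the two largest entries of $\pi$. If $\pi_b>0$, apply Lemma 6 with the constant functions $u_a=\pi_a$ and $u_b=\pi_b$, and with $\theta=\pi_b$.

Identity (2) holds with $\pi$ in place of $p$, and $\pi_a+\pi_b\le1$. So all the numbers in Lemma 6 are at most $2\Lambda\xi$. It follows that
$$\pi_b\le4d\sqrt{2\Lambda\xi}=\frac{\varepsilon\sigma}{4K},$$
and this also holds when $\pi_b=0$. Thus $1-\pi_a\le\varepsilon\sigma/4$. For every $c\ne a$,
$$(\pi T)_a-(\pi T)_c\ge\pi_a\sigma-(1-\pi_a)\ge\sigma/2>2\nu .$$
By (7), $a$ is the unique most frequent noisy label in $C'$.

(b) Let $a$ be the dominant class. By (3), $1-\pi_a\le d\alpha$. The quantity $\|T_{y_i}-\pi T\|_\infty$ is at most $d\alpha$ when $y_i=a$, and at most one otherwise. Therefore $\|v_gT\|_\infty\le2d\alpha=\xi/2$. Since $2\nu\le\xi/2$, inequality (7) shows that $C$ is flat. $\square$

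It remains to rule out failure. Suppose that the algorithm reports failure in some state, and put $p_i=f_iT^{-1}$. The coordinates of each $p_i$ sum to one. As before, $p_b$ denotes the function $i\mapsto p_{ib}$.

No update is available in this state. Together with (5), this gives $\|N^{-1}\sum_ig_i(T_{y_i}-f_i)\|_\infty\le2\tau$ for every test. Multiply by $T^{-1}$ and use (1) and (4). For every cell $C$ and each of its tests $g$ on $C'$, we get
$$\|\mathbb E_C[e_y-p]\|_\infty\le2\Lambda\nu,\qquad\|\mathbb E_{C'}[g(e_y-p)]\|_\infty\le2\Lambda\nu. \tag{8}$$

**Lemma 8.** *In a failing state, let $C$ be the cell of a pattern of order $k\le r$, and let $a$ be any class. Then there are a class $b\ne a$ and a cell $C^+\subseteq C$, given by a pattern of order at most $k+r$, such that $p_b\ge\beta$ at every index of $C^+$.*

*Proof.* No cell is flat. By Lemma 7(b), some class $c\ne a$ makes up at least an $\alpha/K$ fraction of $C$. Let $D_1,\dots,D_K$ be the widths of the corrected scores on $C$.

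If $D_c\le\alpha/(2K)$, then (8) shows that everywhere on $C$,
$$p_c\ge\frac{\alpha}{K}-2\Lambda\nu-\frac{\alpha}{2K}\ge\beta .$$
In this case we take $b=c$ and $C^+=C$.

Otherwise, apply Theorem 1 to $P=\{p_i:i\in C\}$. It gives a class $b\ne a$ and a set $B$ of at most $r$ coordinates, with
$$D_b\ge\frac{\alpha}{8K^3}=9\beta .$$
Partition $C$ according to the values $\lfloor f_{ic'}/\omega\rfloor$ for $c'\in B$. Each nonempty part is the cell of a pattern of order at most $k+r\le2r$, so it satisfies (8). Since $f_i=p_iT$, Theorem 1 shows that $p_b$ has width at most $D_b/3+\Lambda\omega$ on each part.

Let $m$ be the minimum of $p_b$ on $C$, and let $C^-$ be a part on which it is attained. By (8) and $\mathbf 1_b\ge0$,
$$-2\Lambda\nu\le\mathbb E_{C^-}p_b\le m+D_b/3+\Lambda\omega .$$
Let $C^+$ be a part on which the maximum $m+D_b$ is attained. At every index of $C^+$,
$$p_b\ \ge\ m+\frac{2D_b}3-\Lambda\omega\ \ge\ \frac{D_b}3-2\Lambda\omega-2\Lambda\nu\ \ge\ 3\beta-\beta-\beta=\beta .\qquad\square$$

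*Proof of Theorem 2.* Take $N_0$ from Lemma 5, so that (5) holds with probability at least $1-\delta$. Suppose that (5) holds and the algorithm fails.

Apply Lemma 8 to the cell $J$ and an arbitrary class. This gives a class $a$ and a cell $C_1$, of order at most $r$, on which $p_a\ge\beta$. Apply the lemma again to $C_1$ and $a$. This gives a class $b\ne a$ and a cell $C_2\subseteq C_1$ on which $p_b\ge\beta$. Both scores are therefore at least $\beta$ on $C_2'$.

Since $p_b=\sum_cf_cT^{-1}_{cb}$, inequalities (1) and (8) give
$$\big|\mathbb E_{C_2'}[\phi^jp_b(\mathbf 1_a-p_a)]\big|\le\sum_c|T^{-1}_{cb}|\,\big|\mathbb E_{C_2'}[\phi^jf_c(\mathbf 1_a-p_a)]\big|\le2\Lambda^2\nu .$$
The same bound holds with $a$ and $b$ exchanged. By (2),
$$\big|\mathbb E_{C_2'}[\phi^j(p_b\mathbf 1_a-p_a\mathbf 1_b)]\big|\le4\Lambda^2\nu .$$
Inequality (8) also gives $|\mathbb E_{C_2'}[\phi^j\phi^l(\mathbf 1_a-p_a)]|\le2\Lambda\nu$. All these numbers are at most
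$$4\Lambda^2\nu=\frac{\beta^2}{25d^2}<\frac{\beta^2}{16d^2}.$$
This contradicts Lemma 6 with $u_a=p_a$, $u_b=p_b$ and $\theta=\beta$. So the algorithm does not fail.

By Lemma 5 the algorithm terminates, and then $|\mathcal I|\le\varepsilon N/2$. The sets it labels are disjoint. By Lemma 7(a), at most an $\varepsilon/4$ fraction of each is labeled wrongly. The total number of errors is at most $\varepsilon N$.

Finally, $\Lambda$ and the reciprocals of $\xi,\alpha,\beta,\omega,\nu$ are bounded by fixed polynomials in $\kappa dK/(\sigma\varepsilon)$. Hence $H$, $1/\zeta$, $1/\tau$, $R$ and $W$ are at most $(\kappa dK/(\sigma\varepsilon))^{O(r)}$, which gives the stated bound on $N_0$.

Both $R$ and $H$ are at most $N$. Each iteration computes at most $H$ Forster transforms, all on the original features, and evaluates polynomially many sums. An update multiplies the common denominator of each $f_i$ by an integer of polynomial bit length, so all bit lengths stay polynomial. The running time is therefore polynomial in $N$ and the input length. $\square$
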